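# Tight Scenario Counts for Posterior Constraint Sampling over a Learning Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many sampled constraints the Bayesian scenario scheme of Meisami, Lam, Dong and Pani (2018) needs so that, with probability $1-\beta$, all of its $T$ decisions satisfy a chance constraint with tolerance $\alpha$. Their prescription grows as $T\ln T$ per stage. We take $\alpha,\beta\le 1/10$, assume that the observations are i.i.d. given a parameter drawn from the learner's prior, and average over these observations. For one linear constraint in dimension $d\ge2$, the per-stage count needed in the worst case over priors is, up to universal constants,

$$\frac{d}{\alpha\beta}\min\left\{T,\ \frac{d\ln(1/\alpha)+\ln(1/\beta)}{\alpha}\right\}+\frac{\ln T}{\alpha}.$$

The lower bound holds for one fixed linear program. For a nontrivial family of convex constraints with history-dependent concave objectives, the worst-case count is asymptotic to $\ln T/\ln\frac1{1-\alpha}$ if the family has finite VC dimension, and is $\Theta(T)$ otherwise. Linear growth already occurs in the plane with a fixed linear objective. We also give a logarithmic upper bound for Thompson sampling with conditionally independent arms that are observed only when used.

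## 1 INTRODUCTION

Scenario generation enforces a chance constraint

$$P(x\text{ satisfies the constraint indexed by }\xi)\ge1-\alpha\tag{1}$$

by imposing finitely many sampled constraints. Meisami et al. (2018) carried this method to online learning, where the distribution of $\xi$ is unknown. Their dynamic posterior constraint sample generator (Dynamic PCSG) draws the scenarios at each stage from the current posterior predictive distribution. The goal is a guarantee over the whole horizon,

$$P\big(x_t\text{ satisfies (1) for every }t\le T\big)\ge1-\beta.\tag{2}$$

Their analysis divides the failure probability among the stages, which leads to order $T\ln T$ constraints in every stage program. They propose, as future work, to reduce this number by exploiting the correlation among the decisions. We determine how large a reduction is possible when the observations are conditionally i.i.d. and $\alpha,\beta\le1/10$.

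Our main result concerns a single linear constraint in dimension $d\ge2$, such as the budget constraint in their advertising application. In the worst case over priors, one stage needs order $d/(\alpha\beta)$ scenarios. The requirement then grows in proportion to $T$ until $T$ reaches

$$H_d=\frac{d\ln(1/\alpha)+\ln(1/\beta)}{\alpha}.$$

Beyond that point, the horizon costs only an additive $\ln T/\alpha$. The upper and lower bounds match in all four parameters.

Convexity alone does not give this saturation. For a nontrivial family of convex constraints with history-dependent objectives, the growth is logarithmic if the family has finite Vapnik–Chervonenkis (VC) dimension and linear otherwise. No intermediate rate occurs.

The probability in (2) includes the draw of the parameter from the prior and the draw of the observations. We show that logarithmic growth is impossible if the guarantee must hold along every observation path. Our upper bounds place no smoothness, dimension or entropy assumption on the prior. Our lower bounds concern Dynamic PCSG with a constant sample size and use specially constructed finite priors. They do not cover other policies, and the constants are not optimized.

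## 2 RELATED WORK

The static theory of convex scenario programs is due to Calafiore and Campi (2005) and Campi and Garatti (2008). Schildbach et al. (2013) and Kariotoglou et al. (2014) treat several constraints or stages, with samples from the true distribution. Meisami et al. (2018) is the closest work. We know of no earlier lower bound on the horizon dependence of their scheme, nor of a sublinear upper bound valid for all priors.

VC bounds for constraint sampling appear in de Farias and Van Roy (2004) and Alamo et al. (2009). Berger and Jungers (2025) show that finite VC dimension is unnecessary for a single scenario program, using convex hulls of points on an arc. We use the same geometric device to show that the sequential Bayesian problem behaves differently. Our upper bound compares predictive and empirical distributions, a theme studied by Berti et al. (2009), and relies on the uniform bound of Li et al. (2001).

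Elder (2016) uses priors built from codes to defeat posterior-mean methods under adaptive queries to a fixed data set. Our priors are in that spirit, but the data accumulate and the two main examples have a fixed objective. We also borrow three devices: separate additive secret sharing for each subset (Ito et al., 1987), a hidden special round (as in Moran et al., 2009), and coupon collecting as the source of a factor $\ln(1/\alpha)$ (as in Auer and Ortner, 2007).

## 3 SCENARIO COUNTS IN CHANCE-CONSTRAINED LEARNING

A *model* consists of a prior for a parameter $\mu$ and distributions $G_\mu$ on a space $\Xi$. Given $\mu$, the observations $\xi_1,\xi_2,\ldots$ are i.i.d. from $G_\mu$. Let $F_t$ be the posterior given $\xi_1,\ldots,\xi_{t-1}$.

Decisions lie in a compact convex set $X\subset\mathbb R^d$. Stage $t$ has a concave objective $h_t$ and closed convex constraint sets $K_{t,\xi}\subset X$. Both may depend on the past and on independent random seeds, and both are fixed before the stage's scenarios are drawn.

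**Algorithm 1** Dynamic PCSG (Meisami et al., 2018)

For $t=1,\ldots,T$:

1. Independently for $j=1,\ldots,N_t$, draw $\mu^j\sim F_t$ and then $\xi^j\sim G_{\mu^j}$.
2. Let $x_t$ maximize $h_t$ over $\bigcap_jK_{t,\xi^j}$.
3. Observe $\xi_t$.

**Condition 1.** *At every stage and for every finite list of scenarios, the sampled program has a feasible region with non-empty interior and a unique optimal solution.*

Throughout, we assume Condition 1, the usual measurability conditions, and $\alpha,\beta\in(0,1/10]$. The *violation set* of $x$ at stage $t$ is $\{\xi:x\notin K_{t,\xi}\}$. Write $V_t$ for the $G_\mu$-probability of the violation set of $x_t$. Then (2) reads

$$P\Big(\max_{t\le T}V_t>\alpha\Big)\le\beta.\tag{3}$$

For a collection of instances, $N^*$ denotes the least $N\ge1$ such that $N_t\equiv N$ achieves (3) on all of them.

### 3.1 TOOLS FROM STATIC PROBLEMS

Let $B(N,a)=P(\mathrm{Bin}(N,a)\le d-1)$.

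**Theorem 1.** *(Campi and Garatti, 2008, Theorem 2.4) Under Condition 1, the solution of a convex program in $\mathbb R^d$ with $N$ i.i.d. constraints has violation probability above $a$, under the sampling distribution, with probability at most $B(N,a)$.*

Termwise integration, and Markov's inequality applied to $2^{-\mathrm{Bin}(N,a)}$, give

$$\int_0^1B(N,a)\,da\le\frac d{N+1},\qquad B(N,a)\le e^{d-aN/2}.\tag{4}$$

**Theorem 2.** *(Li et al., 2001; see Har-Peled and Sharir, 2011, Theorem 2.11) There is a universal $c_0\in(0,1]$ with the following property. Let $\mathcal C$ have VC dimension at most $v$, where $v\ge1$. Let $0<\varepsilon\le1/4$, and let $\hat G$ be the empirical distribution of $n$ i.i.d. draws from $G$. With probability at least $1-\alpha^{-v}e^{-c_0\varepsilon^2\alpha n}$,*

$$|\hat G(C)-G(C)|\le\varepsilon\max\{G(C),\alpha\}\quad\text{for all }C\in\mathcal C.\tag{5}$$

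### 3.2 FEASIBILITY UNDER AN ARBITRARY PRIOR

Put $H_v=(v\ln(1/\alpha)+\ln(1/\beta))/\alpha$.

**Theorem 3.** *For every model, the following hold.*

1. *At every stage, $P(V_t>\alpha)\le d/(\alpha(N_t+1))$.*
2. *Suppose all violation sets lie in one fixed class of VC dimension at most $v$, where $v\ge1$. For $0<\varepsilon\le1/4$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that with $n=\lceil C_\varepsilon H_v\rceil$,*

$$\sum_{t\le T}P(V_t>\alpha)\le\sum_{t\le\min\{T,n\}}\frac d{\alpha N_t}+\frac\beta3+\sum_{n<t\le T}B\big(N_t,(1-3\varepsilon)\alpha\big).\tag{6}$$

Thus only the first $O(H_v)$ stages pay a failure probability of order $1/N_t$.

Theorem 3 of Meisami et al. (2018) uses a variant of (3) in which a new parameter is drawn from $F_t$ to evaluate each stage. Let $\mathcal F_t$ be the learner's information just after choosing $x_t$, and set

$$r_t=P(V_t>\alpha\mid\mathcal F_t),\qquad\Lambda=1-\prod_{t\le T}(1-r_t).$$

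Their guarantee has the form $P(\Lambda\le\beta)\ge1-\lambda$. A standard decoupling argument (cf. de la Peña and Giné, 1999) connects the two criteria.

**Proposition 1.** $\ \tfrac12P(\max_{t\le T}V_t>\alpha)\le E\Lambda\le\sum_{t\le T}P(V_t>\alpha)$.

By Markov's inequality, the upper bounds of this section at level $\beta\lambda$ give their guarantee, with the observations included in the outer probability. Conversely, their guarantee implies (3) at level $2(\beta+\lambda)$. Our lower bounds therefore apply to it whenever that level is at most $1/10$.

Averaging over the observations is necessary. Maximize $x\in[0,1]$ subject to $\xi x\le1$. Let $\xi=0$ with probability $1-2\alpha$ and $\xi=\mu$ otherwise, where $\mu\in\{1/2,2\}$ and $P(\mu=2)=p=\min\{1,1/(4\alpha N)\}$. Along the path $0,0,\ldots$ the posterior never changes, and each stage independently chooses $x_t=1$ with probability at least $1/2$. Given this path, $E\Lambda\ge1-(1-p/2)^T$. Keeping this below $\beta$ forces $N=\Omega(T/(\alpha\beta))$.

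### 3.3 TWO EXPLICIT SCHEDULES

Substituting $\varepsilon=1/6$ and (4) into (6) gives the following.

**Proposition 2.** *In the setting of Theorem 3, Part 2, let $n=\lceil C_{1/6}H_v\rceil$. Each of the following choices gives $\sum_{t\le T}P(V_t>\alpha)\le\beta$.*

1. *With $T$ known, take $N_t\equiv N\ge\max\left\{\dfrac{3d\min\{T,n\}}{\alpha\beta},\ \dfrac4\alpha\Big(d+\ln\dfrac{3T}\beta\Big)\right\}$.*
2. *With $T$ unknown, take $N_t\ge\dfrac{3dn}{\alpha\beta}$ for $t\le n$ and $N_t\ge\dfrac4\alpha\Big(d+\ln\dfrac{3t^2}\beta\Big)$ for $t>n$.*

The second schedule eventually grows as $\ln t$. The horizon-free schedule of Meisami et al. (2018) grows faster than linearly.

### 3.4 MATCHING LOWER BOUNDS

Our main result shows that the first schedule is optimal for linear constraints.

**Theorem 4.** *Let $d\ge2$ and $T\ge1$. Over all instances with $K_{t,\xi}=\{x\in X:\xi^\top x\le b_t\}$,*

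$$N^*=\Theta\left(\frac d{\alpha\beta}\min\{T,H_d\}+\frac{\ln T}\alpha\right),$$

*with universal constants. The lower bound holds even if the parameter space is finite, $\Xi$ is a finite subset of $\mathbb R^d_+$, and every stage uses the program*

$$\max\ \sum_{i=1}^dx^{(i)}\quad\text{subject to}\quad\xi^\top x\le1,\quad x\in[0,1]^d.\tag{7}$$

The union bound is therefore tight for order $H_d$ stages, although the parameter and the program never change. In the construction, each new observation unlocks a sharper estimate of the constraints not yet seen. At one hidden stage, these constraints are all slightly tighter than the posterior expects. The data available at that stage give almost no warning.

The next result characterizes the families for which the growth saturates. The VC dimension of a family means that of its violation sets.

**Theorem 5.** *Fix $\alpha,\beta$ and closed convex sets $(K_\xi)_{\xi\in\Xi}$ in $X$. Suppose they are not all equal and that any finitely many have a common interior point. Take $N^*$ over all models and all history-dependent concave objectives.*

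1. *If the VC dimension is finite, then $N^*=(1+o(1))\ln T/\ln\frac1{1-\alpha}$ as $T\to\infty$.*
2. *If it is infinite, then $\dfrac{T-1}{25\alpha\beta}<N^*\le\dfrac{dT}{\alpha\beta}$ for every $T$.*

The count in Part 1 is already necessary when the distribution is known. To first order in $T$, learning then costs nothing. The linear growth in Part 2 can occur without a changing objective.

**Theorem 6.** *There is a family of convex polygons in $\mathbb R^2$ such that, with the fixed objective $x^{(1)}$ and with $N^*$ taken over all models,*

$$\frac{T-1}{25\alpha\beta}<N^*\le\frac{2T}{\alpha\beta}\quad\text{for every }T.$$

Under the convexity assumptions of Meisami et al. (2018), no analysis of correlations can therefore remove the factor $T$, even for stationary planar problems.

## 4 THOMPSON SAMPLING WITH PARTIAL FEEDBACK

In the advertising application, the $d$ arms are item–bid pairs and $\xi$ is their cost vector. The objective is a posterior sample of the expected revenue. The constraint is $\xi^\top x\le b_t$, where the past determines the allowance $b_t$.

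Suppose that, given $\mu$, the revenue–cost pairs are independent across arms and stages, and each arm's law is constant in time. Stage $t$ reveals the pairs of the arms with $x_t^{(i)}\ne0$. The prior may correlate the arms arbitrarily. We require $F_t$ to be the exact posterior given the revealed data, so the allocation-weighted updates in Algorithm 5 of Meisami et al. (2018) are not covered.

**Theorem 7.** *There is a universal $C$ such that, in this setting, (3) holds whenever*

$$N_t\equiv N\ge C\,\frac{dH_d}{\alpha\beta}\Big(d+\ln\frac T\beta\Big).$$

No forced exploration is needed. We do not claim that the dependence on $d,\alpha,\beta$ in this bound is optimal.

## 5 CONCLUSION

For conditionally i.i.d. observations and a correctly specified prior, the VC dimension decides whether Dynamic PCSG needs logarithmically or linearly many scenarios per stage in the worst case. For a linear constraint we obtained the count up to universal constants. The sharp count under partial feedback remains open, as does the sharp count for particular conjugate models.

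## A PROOFS OF THEOREM 3 AND PROPOSITION 1

*Proof of Theorem 3.* Let $Q_t=E[V_t\mid\mathcal F_t]$. The learner's random draws are independent of $\mu$ given the data. Hence $Q_t$ is the violation probability of $x_t$ under the predictive distribution $\int G_\mu\,dF_t(\mu)$. The scenarios are conditionally i.i.d. from this distribution, so Theorem 1 gives

$$P(Q_t>a)\le B(N_t,a).\tag{8}$$

By (4), $EV_t=EQ_t\le d/(N_t+1)$. Markov's inequality proves Part 1.

For Part 2, let $\hat V_t$ be the fraction of $\xi_1,\ldots,\xi_{t-1}$ in the violation set of $x_t$. Let $E_t$ be the event that these observations satisfy (5) for $G_\mu$. Applying Theorem 2 conditionally on $\mu$,

$$P(E_t^c)\le\delta_t:=\alpha^{-v}e^{-\kappa(t-1)},\qquad\kappa=c_0\varepsilon^2\alpha.$$

On $E_t$,

$$V_t>\alpha\ \Longrightarrow\ \hat V_t>(1-\varepsilon)\alpha\ \Longrightarrow\ V_t>(1-2\varepsilon)\alpha.$$

The middle event belongs to $\mathcal F_t$. On it, therefore, $Q_t\ge(1-2\varepsilon)\alpha\,P(E_t\mid\mathcal F_t)$. It follows that

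$$\{V_t>\alpha\}\cap E_t\cap\{P(E_t^c\mid\mathcal F_t)\le\varepsilon\}\ \subset\ \{Q_t>(1-3\varepsilon)\alpha\}.\tag{9}$$

By Markov's inequality and (8),

$$P(V_t>\alpha)\le2\delta_t/\varepsilon+B(N_t,(1-3\varepsilon)\alpha).$$

Finally, $\sum_{t>n}2\delta_t/\varepsilon\le4\alpha^{-v}e^{-\kappa n}/(\varepsilon\kappa)$, which is at most $\beta/3$ for $n\ge C_\varepsilon H_v$. Using Part 1 for $t\le n$ gives (6). ∎

*Proof of Proposition 1.* The upper bound follows from $\Lambda\le\sum_tr_t$. For the lower bound, let $W_t=\prod_{s<t}(1-r_s)$, so that $\Lambda=\sum_tr_tW_t$ and $W_t\ge1-\Lambda$. Let $D_t$ be the event that $t$ is the first stage with $V_t>\alpha$, and let $D=\bigcup_{t\le T}D_t$. Since $W_t$ is $\mathcal F_t$-measurable,

$$E\Lambda\ge\sum_tE[1_{D_t}W_t]\ge E[1_D(1-\Lambda)]\ge P(D)-E\Lambda.\qquad∎$$

## B PROOF OF THEOREM 4

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$, so Proposition 2 gives the upper bound. We prove the lower bound for (7). Write $[r]=\{1,\ldots,r\}$, and let $e_i$ be the unit vectors.

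### B.1 TWO ELEMENTARY BOUNDS

Suppose it is known that $\xi=2e_1$ with probability $a>\alpha$ and $\xi=0$ otherwise. Each stage fails independently with probability $(1-a)^N$. Thus (3) requires $T(1-a)^N\le-\ln(1-\beta)\le1$. Letting $a\downarrow\alpha$ gives

$$N^*\ge\frac{\ln T}{\ln\frac1{1-\alpha}}\ge\frac{\ln T}{2\alpha}.\tag{10}$$

Next, with prior probability $2\beta$, let $G_\mu$ put mass $2\alpha/d$ on each $2e_i$ and the rest on $0$. Otherwise let $\xi=0$ surely. If $N<d/(16\alpha\beta)$, the expected number of nonzero scenarios at stage 1 is below $d/4$. With probability above $1/2$, independently of $\mu$, more than $d/2$ coordinates of $x_1$ then equal 1. So $P(V_1>\alpha)>\beta$, and

$$N^*\ge\frac d{16\alpha\beta}.\tag{11}$$

### B.2 A PRIOR WITH A HIDDEN STAGE

Set $k=\lfloor d/2\rfloor$, $L=\lfloor1/(2\alpha)\rfloor\ge5$ and $m=kL$. There are $m$ *slots*, arranged in $k$ blocks with positions $1,\ldots,L$. Fix $n\ge1$ and a large integer $R$. Each slot has $R$ *labels*. For a set $S$ of labels, let $I(S)$ be the set of their slots.

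Given a hidden index $\tau\in[n]\cup\{\infty\}$ and a number $\rho\in[0,1]$, generate the following table with independent random choices.

- Each slot $i$ receives a *value* $w_i$, uniform on $[R^n]$, and is *flagged* with probability $\rho$.
- For each $S$ with $1\le|S|\le n$ and each $i\notin I(S)$, draw $Z_{S,i}$ uniformly from $[R^{n-|S|}]$ and define the *message*
$$M_{S,i}=w_i-Z_{S,i}\,1\{|S|\ne\tau\}.$$
- Split each message into *shares*, one for each label in $S$. The shares are uniform modulo $2R^n$, subject to their sum being $M_{S,i}$.

The *record* $\omega_u$ of a label $u$ consists of $u$, the value and flag of its slot, and all its shares. Each message is determined by its residue modulo $2R^n$. So the records of $S$ determine $M_{S,i}$, and

$$w_i=M_{S,i}\ \text{ if }\tau=|S|,\qquad w_i>M_{S,i}\ \text{ otherwise}.\tag{12}$$

**Lemma 1.** *If $|S|=s\in[n]$, the laws of $(\omega_u)_{u\in S}$ under $\tau=s$ and $\tau=\infty$ are within total variation distance $m2^n/R$.*

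*Proof.* If $S'\not\subset S$, the labels in $S$ hold a proper subset of the shares of $M_{S',i}$. These shares are uniform and independent of everything else in their records. If $S'\subset S$, the shares are generated from the message by a rule that does not involve $\tau$. The flags are independent of the rest. It therefore suffices to compare the joint laws of the values in $I(S)$ and the messages with $S'\subset S$. These are independent across slots.

For $i\in I(S)$ only proper subsets $S'$ occur, and the two laws agree. For $i\notin I(S)$, the messages under $\tau=s$ are

$$\big(w_i,\ (w_i-Z_{S',i})_{\emptyset\ne S'\subsetneq S}\big).$$

Under $\tau=\infty$ they are the same expression after subtracting $Z_{S,i}$ from $w_i$ and from each $Z_{S',i}$. There are at most $2^s$ shifted variables. They are independent, and each is uniform on an interval of at least $R^{n-s+1}$ integers. Given $Z_{S,i}\le R^{n-s}$, the shift changes each law by at most $1/R$. Summing over variables and slots proves the lemma. ∎

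### B.3 ENCODING RECORDS AS CONSTRAINTS

Give each block two coordinates $(y,z)$ of $x$. For $\ell\in[L]$, define

$$g_\ell(y)=\tfrac12+\tfrac14(y-\ell/L)^2-\tfrac14y^2.$$

This function is affine, has slope in $[-1/2,0)$, and maps $[0,1]$ into $[1/4,3/4]$.

Let $\Delta_0=1/(8L^2)$. Assign distinct offsets $\Delta(\omega)\in(0,\Delta_0)$ to the finitely many possible records, so that a larger value always gives a larger offset. A record at position $\ell$ imposes one constraint on its block:

$$\text{a \emph{cap} }\ z\le g_\ell(y)+\Delta(\omega)\ \text{ if unflagged},\qquad\text{a \emph{wall} }\ y\le\ell/L+\Delta(\omega)\ \text{ if flagged}.$$

Each constraint can be written as $\xi(\omega)^\top x\le1$ with $\xi(\omega)\ge0$. Distinct records give distinct halfspaces, so observing $\xi(\omega)$ is the same as observing $\omega$.

Given a list of scenarios, the *target* of a block is the slot of lowest position that has a sampled wall. If there is no such wall, the target is the slot at position $L$. Call the block *broken* if its target $i$ is unflagged in the true table and every sampled cap in slot $i$ has value greater than the true $w_i$.

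**Lemma 2.** *Condition 1 holds. In a broken block, the optimal solution violates the constraints of all true records of the target slot.*

*Proof.* The feasible region contains a small cube at the origin. The program separates over blocks, and a leftover coordinate is set to 1.

In a block, the best $z$ for a given $y$ is the minimum of 1 and the sampled cap bounds. This function is positive and has slope at least $-1/2$. Thus $y+z$ increases strictly with $y$, and the unique optimum has $y^*$ equal to the minimum of 1 and the wall bounds.

If the target has position $\ell$, then $0\le y^*-\ell/L\le\Delta_0$. For $\ell'\ne\ell$,

$$g_{\ell'}(y^*)-g_\ell(y^*)\ge\tfrac14\big((1/L-\Delta_0)^2-\Delta_0^2\big)>\Delta_0.$$

Let $\omega$ be a true record of the target slot. At $y^*$, the bound 1 and all caps from other positions exceed $g_\ell(y^*)+\Delta(\omega)$. In a broken block, so do the sampled caps at position $\ell$, because their offsets are larger. Hence $z^*>g_\ell(y^*)+\Delta(\omega)$. ∎

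### B.4 THREE MODELS

The parameter $\mu$ consists of $\tau$ and the table. The distribution $G_\mu$ draws a uniform label $u$ and returns $\xi(\omega_u)$. There is one exception: in Model II with $\tau=\infty$, the label is uniform among those at positions below $L$. Put $p=3\beta/n$.

| Model | $\rho$ | $P(\tau=s)$ for $s\in[n]$ | Restrictions |
|---|---|---|---|
| I | $0$ | $p$ | $n\le m/10$ |
| II | $0$ | $p(1-1/L)^{-s}$ | $n\le L\ln(1/\beta)/10$ |
| III | $1/(20L)$ | $p$ | $n\le\frac m4\ln L$, $\ L\ge6400$, $\ N\ge120m\sqrt L$ |

In each model $P(\tau=\infty)\ge1/2$. For Model II this follows from $P(\tau<\infty)\le3\beta e^{2n/L}\le3\beta^{4/5}<1/2$.

**Lemma 3.** *In each model, under its restrictions and for $R$ large enough, (3) fails if $n\le T-1$ and $N\le mn/(240\beta)$.*

*Proof.* Let $A_s=\{\tau=s\}$ in Models I and III. In Model II, let $A_s$ also require that none of the first $s$ observations has position $L$. The events $A_1,\ldots,A_n$ are disjoint, and each has probability $p$.

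Condition on $A_s$, consider stage $s+1$, and fix a block. We show in three steps that it is broken with probability at least $3/4$.

*Step 1: the posterior gives little weight to $\tau=s$.* The first $s$ labels are independent of the table and have the same law as under $\tau=\infty$. They are distinct except with probability $n^2/R$. Let $f$ and $f_\infty$ be the probability mass functions of the data given $A_s$ and given $\tau=\infty$. By Lemma 1, their total variation distance is at most $\eta=(m2^n+n^2)/R$. The set $\{f>2f_\infty\}$ therefore has $f$-probability at most $2\eta$.

On the support of $f$, the posterior probability $\pi$ of $\tau=s$ satisfies $\pi\le pf/(f_\infty/2)$. Choose $R$ so that $3\eta\le1/20$. Then, except with probability $1/20$, the observed labels form a set $S$ of size $s$ and $\pi\le4p$.

*Step 2: the scenarios miss this possibility.* Call scenario $j$ a *hit* if it is a cap in the target slot and $\mu^j$ has hidden index $s$. If scenario $j$ is a cap, the target equals the one computed from the other $N-1$ scenarios. Given the data, those are independent of scenario $j$. Under hidden index $s$ the label is uniform, so scenario $j$ is a hit with conditional probability at most $\pi/m$. When $\pi\le4p$, a hit occurs with probability at most $4pN/m\le1/20$.

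*Step 3: the target is unobserved and unflagged, except with probability $3/20$.* In Models I and II there are no flags, and the target has position $L$. It has been observed with probability at most $n/m\le1/10$ in Model I, and with probability zero in Model II.

In Model III, let $J$ count the unobserved slots in the block. Then

$$EJ=L(1-1/m)^s\ge Le^{-2s/m}\ge\sqrt L.$$

Since $(1-2/m)^s\le(1-1/m)^{2s}$, we have $\operatorname{Var}J\le EJ$. Consider three exceptional events.

- $J<\sqrt L/2$. By Chebyshev's inequality, this has probability at most $4/\sqrt L\le1/20$.
- The block contains a truly flagged slot. This has probability at most $L\rho=1/20$.
- $J\ge\sqrt L/2$, but no wall is sampled in the block. Unobserved flags keep their prior law, so each scenario is a wall in this block with probability at least $J\rho/m\ge1/(40m\sqrt L)$. This event therefore has probability at most $e^{-3}<1/20$.

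Outside these events, some wall is sampled and all observed slots in the block are known to be unflagged. The target is then unobserved, and it is unflagged in the true table.

*Combining the steps.* With probability at least $3/4$, we have $|S|=s$, there is no hit, and the target $i$ is unflagged and lies outside $I(S)$. Every posterior draw agrees with the true table on the records of $S$, so it has the same message $M_{S,i}$. By (12), the true value $w_i$ equals this message, while every sampled cap in slot $i$ has a larger value. The block is therefore broken.

By Markov's inequality, more than $k/2$ blocks are broken with conditional probability at least $1/2$. By Lemma 2, each contributes $1/m\ge2\alpha/k$ to $V_{s+1}$. Thus $P(V_{s+1}>\alpha\mid A_s)\ge1/2$. Summing over the disjoint events $A_s$ gives a failure probability of at least $np/2>\beta$. ∎

### B.5 COMPLETING THE PROOF

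Let $n_1,n_2,n_3$ be the minima of $T-1$ with $\lfloor m/10\rfloor$, $\lfloor L\ln(1/\beta)/10\rfloor$ and $\lfloor\frac m4\ln L\rfloor$, respectively. Models I and II give

$$N^*>\frac{mn_j}{240\beta}\tag{13}$$

for $j=1,2$. The bound is trivial when $n_j=0$.

If $L\ge10^{10}$, then (13) also holds for $j=3$. This is immediate if $n_3=n_1$. Otherwise $n_1=\lfloor m/10\rfloor\ge L/20$, so Model I excludes every $N\le mL/480$. Since $mL/480\ge120m\sqrt L$, Model III excludes the remaining $N\le mn_3/(240\beta)$.

We have $d/(9\alpha)\le m\le d/(4\alpha)$ and $L\ge1/(3\alpha)\ge\alpha^{-1/2}$. By (11), we may replace $n_j$ in (13) with $1+n_j$ at the cost of a universal factor. Use $j=2$ together with $j=3$ if $L\ge10^{10}$. If $L<10^{10}$, then $\ln(1/\alpha)$ is bounded, and we use $j=2$ together with $j=1$. In both cases, for a universal $c>0$,

$$N^*\ge\frac{c\,d}{\alpha\beta}\max\left\{\min\Big\{T,\frac{\ln(1/\beta)}\alpha\Big\},\ \min\Big\{T,\frac{d\ln(1/\alpha)}\alpha\Big\}\right\}\ge\frac{c\,d}{2\alpha\beta}\min\{T,H_d\}.$$

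Together with (10), this proves Theorem 4. ∎

## C PROOFS OF THEOREMS 5 AND 6

### C.1 FINITE VC DIMENSION

Choose $\xi,\xi'$ and a point $z\in K_\xi\setminus K_{\xi'}$. Use the objective $-\|x-z\|^2$ and the known distribution with mass $a>\alpha$ on $\xi'$ and $1-a$ on $\xi$. The argument for (10) gives $N^*\ge\ln T/\ln\frac1{1-\alpha}$.

For the upper bound, fix $\varepsilon$, put $a=(1-3\varepsilon)\alpha$, and take $N=\lceil(1+\varepsilon)\ln T/\ln\frac1{1-a}\rceil$. As $T\to\infty$, the first sum in (6) tends to zero. So does the last, because $B(N,a)\le dN^d(1-a)^{N-d}$. Thus (3) holds for large $T$. Letting $\varepsilon\downarrow0$ proves Part 1 of Theorem 5. ∎

### C.2 A PRIOR FOR THE LINEAR LOWER BOUNDS

The linear upper bounds follow from Theorem 3, Part 1, with $N=\lfloor dT/(\alpha\beta)\rfloor$. For the lower bounds, let $n=T-1\ge1$ and fix $N\le n/(25\alpha\beta)$. Let $P(\tau=s)=p=2\beta/n$ for $s\in[n]$, and let $\tau=\infty$ otherwise.

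Take $R>2n$ labels and a modulus $q\ge3$. For each non-empty $S\subset[R]$, draw independent uniform shares $\sigma_{u,S}\in\mathbb Z_q$ for $u\in S$. Set

$$\Sigma_S=\sum_{u\in S}\sigma_{u,S},\qquad M_S=\Sigma_S+1\{|S|=\tau\}.$$

The parameter consists of $\tau$ and the shares. The record of $u$ contains $u$, its own shares, and the entries $M_S$ for all $S$ that do *not* contain $u$.

An observation has three independent parts: the record of a uniform label, a bit that is *active* with probability $2\alpha$, and a uniform *rank* in $[R]$. Let $\Omega$ be the finite set of possible observations.

Suppose the first $s$ labels are distinct and form $S$. The data reveal their shares and every $M_{S'}$ with $S'\not\supset S$. For $S'\not\subset S$, the entry $M_{S'}$ involves an unobserved share. These entries are therefore uniform and independent of one another, of the observed shares, and of $\tau$. For $S'\subsetneq S$, we have $M_{S'}=\Sigma_{S'}$ under both $\tau=s$ and $\tau=\infty$. This has two consequences.

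(a) The data have the same likelihood under $\tau=s$ and $\tau=\infty$. Since $P(\tau=\infty)\ge4/5$, the posterior probability $\pi$ of $\tau=s$ is at most $5p/4$. In particular, $\pi\le1/4$ and $2\alpha\pi N\le1/5$.

(b) Under the posterior, $\Sigma_S$ is known, $M_{S'}$ is known for $S'\not\supset S$, and $M_{S'}$ is uniform for $S'\supsetneq S$.

For each theorem it suffices to show $P(V_{s+1}>\alpha\mid\tau=s)>1/2$ for all $s\in[n]$. The failure probability then exceeds $np/2=\beta$.

### C.3 INFINITE VC DIMENSION

Identify $\Omega$ with a shattered subset of $\Xi$. At stage $s+1$, let $S$ be the set of observed labels. Let $A\subset\Omega$ consist of the active observations that carry the entry $M_S=\Sigma_S+1$. The data determine $A$. Choose $z\in X$ whose violation set meets $\Omega$ exactly in $A$, and use the objective $-\|x-z\|^2$. Use any objective of this form at stage 1. Condition 1 holds by strict concavity.

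Suppose $\tau=s=|S|$. Each scenario lies in $A$ with probability at most $2\alpha\pi$. By (a), with probability at least $4/5$ none does. In that case $x_{s+1}=z$ and $V_{s+1}=2\alpha(1-s/R)>\alpha$. For large $R$, repeated labels have arbitrarily small probability. This proves Part 2 of Theorem 5. ∎

### C.4 POLYGONS WITH A FIXED OBJECTIVE

Let $X$ be the convex hull of the arc $\{(c,c^2):0\le c\le1\}$. The family consists of all convex polygons whose vertices lie on this arc and include the three points with $c=0,1/4,1/2$. These polygons share a triangle and have no vertical edges. Hence Condition 1 holds for the objective $x^{(1)}$.

For $o,o'\in\Omega$, say that $o'$ *excludes* $o$ if $o'$ is active and, for some entry $M_{S'}$ carried by both, the entry of $o'$ equals that of $o$ plus one. No observation excludes itself.

Order $\Omega$ by rank, breaking ties arbitrarily. In this order, assign points $z_o$ from left to right on the part of the arc with $c>1/2$. Let $K_{o'}$ be the convex hull of the three fixed points and all $z_o$ such that $o\preceq o'$ and $o'$ does not exclude $o$. By strict convexity of the arc, $K_{o'}$ contains no other $z_o$. Its rightmost vertex is $z_{o'}$, so the polygon determines the observation.

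Condition on $\tau=s$. At stage $s+1$, let $o^*$ be the first scenario of smallest rank. Its index is independent of all records and bits. Consider three exceptional events.

- Two observed labels coincide, two scenario ranks coincide, or the label of $o^*$ lies in $S$. This has probability at most $(n^2+N^2+n)/R$.
- The observed labels are distinct, and the parameter that generated $o^*$ has hidden index $s$. By (a), this has probability at most $1/4$.
- The observed labels are distinct, and another scenario excludes $o^*$. By (b), exclusion can occur only through $S$ or a strict superset. Through $S$, it requires an active scenario with hidden index $s$. Through a given strict superset, it has probability at most $1/q$. By (a), the total is at most $1/5+N2^R/q$.

Choose $R$ and then $q$ large enough that these probabilities sum to less than $1/2$.

Outside these events, $z_{o^*}$ lies in every sampled polygon and is the rightmost point of $K_{o^*}$. Thus $x_{s+1}=z_{o^*}$. The scenario $o^*$ carries $M_S=\Sigma_S$, whereas the true table has $M_S=\Sigma_S+1$. Every active observation from $G_\mu$ with a label outside $S$ therefore excludes $o^*$. Hence $V_{s+1}\ge2\alpha(1-n/R)>\alpha$, which proves Theorem 6. ∎

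## D PROOF OF THEOREM 7

Generate in advance a sequence of revenue–cost pairs for each arm, and reveal the next pair whenever that arm is used. This gives the same law for the process (Lattimore and Szepesvári, 2020, Section 4.6). Let $\zeta_j\in\mathbb R^d$ collect the $j$th cost of every arm. By independence across arms, the $\zeta_j$ are i.i.d. from $G_\mu$ given $\mu$.

Let $A$ be the event that $\zeta_1,\ldots,\zeta_n$ satisfy (5) for all halfspaces with $\varepsilon=1/6$. By Theorem 2, some $n=O(H_d)$ gives $P(A^c)\le\beta/18$. By Doob's maximal inequality, $P(A^c\mid\mathcal F_t)\le1/6$ for all $t$, except with probability $\beta/3$.

Put $a=\alpha\beta/(4dn)$. Inequality (8) still holds. By (4), the stated $N$ ensures that $Q_t\le a$ for all $t\le T$, except with probability $\beta/4$.

Call stage $t$ *covered* if every arm used by $x_t$ has already been observed $n$ times. This event belongs to $\mathcal F_t$. On it, the learner knows the fraction of $\zeta_1,\ldots,\zeta_n$ in the violation set of $x_t$. The derivation of (9), with $A$ in place of $E_t$, then applies. Outside the first two exceptional events, $V_t>\alpha$ at a covered stage forces $Q_t>\alpha/2>a$. Outside all three, no covered stage fails.

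Let $U_t$ indicate that stage $t$ is not covered. Each such stage increases an observation count that was below $n$, so $\sum_tU_t\le dn$. By the conditional Markov inequality,

$$\sum_tP(U_t=1,\ Q_t\le a,\ V_t>\alpha)\le\frac a\alpha\,E\sum_tU_t\le\frac\beta4.$$

The total failure probability is at most $(\tfrac1{18}+\tfrac13+\tfrac14+\tfrac14)\beta<\beta$. ∎
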